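# Counting Sentences of Context-Free Languages with a Hierarchical Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is hierarchical if no two of its nonterminals are mutually recursive. We ask when a weighted grammar can be replaced by a hierarchical one that gives the same total weight to the sentences of each length. For strongly connected nonlinear grammars, this is possible exactly when the second branch of the generating function has no singularity between 0 and the radius of convergence, and five nonterminals then suffice. The condition fails for an unambiguous grammar with two nonterminals. If mutual recursion is allowed within pairs, then six nonterminals suffice whether the condition holds or not.

## 1 Introduction

How much mutual recursion a context-free grammar (CFG) needs depends on what it has to reproduce. Sugimoto, Toyoshima, Shimozono and Hirata [18] studied the learning of *hierarchical* CFGs, in which a nonterminal may call itself but two nonterminals never call each other. They left open whether this restriction loses any language. That question has a classical answer: these are the sequential grammars of Ginsburg and Rice [9], and Gruska [10] showed that no bound on the size of a mutually recursive set suffices for all context-free languages. If only the *set* of sentence lengths matters, on the other hand, nothing is lost, by the theorem of Parikh [15].

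Between the language and its set of lengths lies the *number* of sentences of each length or, for a probabilistic grammar, the distribution of the length [2, 13]. Petre [16] showed that Parikh's theorem fails with multiplicities, and Ganty and Gutiérrez [8] studied the weighted grammars for which it survives. Both compare CFGs with regular grammars. Soittola [17] showed that two nested stars suffice for the counting sequence of any regular language. Banderier and Drmota [1] determined the possible asymptotic exponents of context-free counting sequences. These exponents do not reveal mutual recursion, since every strongly connected nonlinear grammar has the same exponent $-3/2$ as the hierarchical grammar $S\to a\mid SS$.

In this paper, we ask: *can mutual recursion be detected by counting sentences, and if so, how much of it?* We answer this for all strongly connected nonlinear grammars with positive real weights. The generating function of such a grammar has the form $h(\sqrt{1-z/\rho})$ near its radius of convergence $\rho$. We show that a hierarchical grammar with the same generating function exists if and only if the *second branch* $h(-\sqrt{1-z/\rho})$ continues analytically along the interval $(0,\rho)$. This condition can fail, so counting does detect mutual recursion. However, it never detects more than recursion between two nonterminals. In both cases the new grammar has a constant number of nonterminals, however large the original one is.

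In the following, we first attach a real arc to a grammar. Next, we show that the arc of a hierarchical grammar has a mirror symmetry, which gives the necessity of the condition. We then prepare an approximation method, and use it to construct the grammars with five and six nonterminals.

## 2 Preliminaries

A *weighted CFG* has a positive real weight on each production. As in [18], grammars are reduced: each nonterminal is reachable from the start symbol $S$ and derives a non-empty terminal string. The weight of a parse tree is the product of the weights of its productions. For a nonterminal $A$, let $[z^n]y_A$ be the total weight of the parse trees with root $A$ and yield of length $n$. We require it to be finite. The series $f=y_S$ is the *length series* of the grammar. For an unambiguous grammar with all weights 1, it counts sentences.

Replace each terminal by $z$ and each nonterminal by a commuting variable. The productions then form a polynomial system $y=P(z,y)$ with nonnegative coefficients, and $y=(y_A)$ is its coefficientwise least nonnegative solution. Conversely, such a system can be read as a grammar with one production for each monomial. We write $\mathbb R_+$ for the nonnegative reals.

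A grammar is *hierarchical* if its nonterminals can be numbered so that $P_j$ involves only $z,y_1,\dots,y_j$. This is equivalent to the definition by level mappings in [18]. A series is *hierarchical* if it is the length series of a hierarchical weighted CFG. A grammar is *irreducible* if it satisfies the following conditions:

1. no right-hand side is empty or a single nonterminal,
2. every nonterminal is reachable from every other, and
3. some right-hand side has at least two occurrences of nonterminals.

If $x>0$ and $f(x)<\infty$, the usual renormalization (*cf.* [4]) gives a probabilistic grammar with the same productions and length series $f(xz)/f(x)$. Hence our results also apply to length distributions.

**Lemma 1.** Let $u$ be a vector of series with nonnegative coefficients such that $u=P(z,u)$. If $\partial P/\partial y$ has spectral radius less than 1 at $(0,u(0))$, then $u$ is the least solution.

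*Proof.* The least solution $y$ satisfies $0\le u-y\le \frac{\partial P}{\partial y}(z,u)(u-y)$ coefficientwise. If $u\ne y$, the lowest nonzero coefficient vector $b$ of $u-y$ satisfies $0\le b\le\frac{\partial P}{\partial y}(0,u(0))\,b$, which is impossible. □

Put $J(z)=\frac{\partial P}{\partial y}(z,y(z))$. We use the following known results.

**(F1)** *The Drmota–Lalley–Woods theorem* [5, 6]. For an irreducible grammar, all $y_A$ have the same finite radius of convergence $\rho$ and converge at $\rho$. The matrix $J(\rho)$ has spectral radius 1. Near $\rho$ we have $y_A=h_A(\sqrt{1-z/\rho})$, with $h_A$ holomorphic at 0 and $h_A'(0)<0$.

**(F2)** *Transfer* [6, Theorem VI.3]. Suppose that $\varphi$ is holomorphic and $|\varphi|\le|1-z|^a$ on a slit disc $\{|z|<R\}\setminus[1,\infty)$, where $R>1$. Then $|[z^n]\varphi|\le Cn^{-a-1}$ for $n\geq 1$, with $C$ depending only on $a$ and $R$.

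**(F3)** *Krivine's theorem* [12, 14]. Let $T\subseteq\mathbb R[z]$ be a semiring containing $\mathbb R_+$, $z$, and $c-z$ for some $c>0$. Then $T$ contains every polynomial that is strictly positive on $\{x\in\mathbb R\mid t(x)\ge0\text{ for all }t\in T\}$.

**(F4)** *Mergelyan's theorem* [7]. If $X\subset\mathbb C$ is compact with connected complement, then every function continuous on $X$ and holomorphic in its interior is a uniform limit of polynomials.

**(F5)** *Runge's theorem* [7]. A function holomorphic near a compact subset $K$ of a compact Riemann surface is a uniform limit on $K$ of meromorphic functions on the surface without poles on $K$.

If the data in (F4) or (F5) are symmetric under complex conjugation, averaging makes the approximants symmetric too.

## 3 A Weighted Grammar and Its Arc

In this section, we follow the solution of a grammar past its radius of convergence.

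In this section and the next, we assume $P(0,0)=0$. This can be arranged by replacing $y$ with $y-y(0)$, which keeps the coefficients nonnegative and the dependencies unchanged. The matrix $J(0)$ then has spectral radius less than 1, because otherwise cycles of productions $A\to B$ would make some coefficient infinite. By the implicit function theorem, $y$ is convergent and algebraic.

For a tuple $u$ of real algebraic power series, let $C_u$ be the compact Riemann surface of the field $\mathbb C(z,u)$. The coordinates $(z,u)$ separate all but finitely many of its points. Its real points form disjoint circles. The series $u$ determine a real point $o$ at which $z$ is a local parameter.

The *index* of a map at a point is its ramification index. Indices multiply under composition. A real map is monotone along the circle near a real point if and only if its index there is odd.

**Definition 1.** The *arc* $\Gamma_u$ leaves $o$ along its circle in the direction of increasing $z$. It stops at the first point where $z$ vanishes or one of $z,u_i$ has a pole. That point is its *end*, and the points strictly between $o$ and the end are *inner*.

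For a point $p$, we distinguish the value $u(p)$ on the surface from the sum $u^\circ(p)$ of the power series at $z(p)$.

Let $f$ be a length series with finite radius $\rho$. For each nonterminal $A$, fix a derivation $S\Rightarrow^*\alpha A\beta$ with $\alpha,\beta$ terminal. Its weighted monomial $cz^k$ satisfies $f\ge cz^ky_A$ coefficientwise, so all $y_A$ converge for $|z|<\rho$. The initial part of $\Gamma_f$, or of $\Gamma_y$, given by the series on $0<z<\rho$ is called its *ascent*.

**Proposition 1.** Let $\pi:C_y\to C_f$ be the natural map.

1. At every inner point of $\Gamma_y$, we have $z\le\rho$ and $y\ge y^\circ>0$.
2. An inner point of $\Gamma_y$ with $z<\rho$ and $f=f^\circ$ lies on the ascent.
3. $\pi$ maps $\Gamma_y$ onto $\Gamma_f$, inner points to inner points, and the end to the end.

*Proof.* Let $\xi\ge0$ solve $\xi=P(x,\xi)$ for some $x>0$. Iteration from 0 shows that $y(x)$ converges and $y(x)\le\xi$. Thus no coordinate can reach 0 at an inner point, and statement 1 follows.

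Taylor expansion gives $\xi-y(x)\ge J(x)(\xi-y(x))$. Along the fixed derivation of $A$, we obtain
$$\xi_S-f(x)\ge cx^k(\xi_A-y_A(x)),\qquad\text{and hence}\qquad \xi_S\ge cx^k\xi_A. \tag{1}$$
So a point $p$ as in statement 2 satisfies $y(p)=y(x)$, where $x=z(p)$.

Marking a terminal in a parse tree gives $y'(x)=\sum_iJ(x)^iP_z(x,y(x))$, a finite and strictly positive vector. Multiplying by a nonnegative left Perron vector shows that $J(x)$ has spectral radius less than 1. Hence all solutions near $(x,y(x))$ lie on the graph of the series $y$. Since the coordinates separate all but finitely many points, $p$ lies on the ascent.

For statement 3, inner points go to inner points by connectedness. At the end of $\Gamma_y$, either $z=0$, or some $y_A$ has a pole and then so does $f$ by (1). The image of the end is therefore $o$ or the end of $\Gamma_f$. In the former case, statement 2 would put the last inner points of $\Gamma_y$ at the beginning of its ascent, which is absurd. □

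**Proposition 2.** Let $f$ be the length series of an irreducible grammar.

1. The ascent of $\Gamma_f$ leads to an inner point $\tau$, where $z=\rho$ and $z$ has index 2.
2. At all later inner points, $z<\rho$ and $f>f^\circ$. At the end, $z=0$.
3. We can write $f=z^j\hat f((z/\rho)^d)$, where $\hat f$ has radius 1 and no singularity on the unit circle other than 1.

*Proof.* Statement 1 follows from (F1). Some string derived from $S$ consists of terminals and two occurrences of $S$. So $f\ge cz^kf^2$ at the inner points of $\Gamma_y$ for some $c>0$ and $k$, which forces $z=0$ at the end.

Let $p$ be an inner point of $\Gamma_y$ with $z(p)=\rho$, and put $\Delta=y(p)-y(\rho)\ge0$. Then $\Delta=J(\rho)\Delta+R$, where $R\ge0$ collects the terms of order at least two in $\Delta$. Multiplying by the positive left Perron vector $\ell$ gives $R=0$. If $\Delta\neq0$, irreducibility makes all its entries positive, and then $R\ne0$. Thus $\Delta=0$.

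Since $\ell P_z>0$, the matrix $(I-J(\rho),\,-P_z)$ has full row rank. The solution set is therefore a smooth curve at $(\rho,y(\rho))$, and only one point of $C_y$ has these coordinates. Statement 2 now follows from Proposition 1.

Let $j$ be the least exponent occurring in $f$, and $d$ the greatest common divisor of the differences of its exponents. Suppose that $|\zeta|=\rho$ and $\zeta^d\ne\rho^d$. The exponents of each $y_A$ contain a translate of those of $f$, so $|y_A(\zeta)|<y_A(\rho)$. Hence $|J(\zeta)|\le J(\rho)$ entrywise, with some strict inequality. By the Perron–Frobenius theorem, $J(\zeta)$ has spectral radius less than 1, and $y$ continues across $\zeta$. □

**Definition 2.** The inner points of $\Gamma_f$ after $\tau$ form the *descent*. It is *regular* if $z$ has index 1 at each of its points.

Equivalently, the descent is regular if the second branch $h_S(-\sqrt{1-z/\rho})$ continues analytically along $(0,\rho)$.

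*Example 1.* Consider the productions
$$S\to a\mid SS\mid SB,\qquad B\to SS\mid BB.$$
Let $G_0$ have all weights 1, and let $G_1$ have the weights $1,3,1,3,2$ in this order. In both cases the first equation expresses $y_B$ rationally in $z$ and $f$, and $s=y_B/f$ is a global coordinate on $C_f$.

For $G_0$ we obtain
$$f=\frac{s}{1+s^2},\qquad z=\frac{s(1-s)}{(1+s^2)^2}.$$
The arc is $0\le s\le1$. The numerator $1-2s-3s^2+2s^3$ of $dz/ds$ is decreasing there, so the descent is regular.

For $G_1$ we obtain
$$f=\frac{s}{2s^2+3},\qquad z=\frac{s(s^2-3s+3)}{(2s^2+3)^2}.$$
The arc is $0\le s\le\infty$. At $s=1,\frac32,2,3$, the values of $z$ are $\frac1{25},\frac1{50},\frac2{121},\frac1{49}$. Thus $z$ falls and rises again, and the descent is not regular.

## 4 The Arc of a Hierarchical CFG

In this section, we show that hierarchical grammars produce only regular descents. The reason is that each equation has at most two positive roots, so each nonterminal can fold the arc at most once.

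**Proposition 3.** Let $y$ be the solution of a hierarchical grammar with $\rho<\infty$, and suppose that $z=0$ at the end of $\Gamma_y$. Then $\Gamma_y$ has an order-reversing involution $\sigma$ that preserves $z$ and, at inner points, the index of $z$.

*Proof.* Let $C_j$ be the surface of $(y_1,\dots,y_j)$, so that $C_0$ is the $z$-sphere. Let $I_j$ be the image of $\Gamma_y$ in $C_j$. Since $0\le z\le\rho$ on $I_j$, it is a closed interval starting at $o$. Each point strictly inside $I_j$ is the image of an inner point of $\Gamma_y$, so $z,y_1,\dots,y_j$ are finite and positive there.

We claim that the surjection $\phi_j:I_j\to I_{j-1}$ has the following properties:

(a) all but finitely many points have at most two preimages, and

(b) its index is at most 2 at the image of each inner point of $\Gamma_y$.

If $P_j$ has degree at most 1 in $y_j$, then $C_j=C_{j-1}$ and the claim is trivial. Otherwise, fix positive values of $z,y_1,\dots,y_{j-1}$. The polynomial $P_j(z,y_1,\dots,y_{j-1},Y)-Y$ has positive second derivative for $Y>0$, so it has at most two positive roots, counted with multiplicity. Over a generic point of $C_{j-1}$, distinct points of $C_j$ give distinct roots. This proves (a). It also proves (b), since $e$ roots merge at a point of index $e$.

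The map $\phi_j$ is piecewise monotone and starts at $o$. By (a), it changes direction at most once. Not all $\phi_j$ are monotone, because $z$ vanishes at both endpoints of $\Gamma_y$. Take the largest $j$ for which $\phi_j$ changes direction, and identify $\Gamma_y$ with $I_j$.

The turning point of $\phi_j$ is inner and goes to the far endpoint of $I_{j-1}$. Hence $z>0$ on $I_{j-1}\setminus\{o\}$, and the end of $\Gamma_y$ must go to $o$. Each half of $\Gamma_y$ therefore maps homeomorphically onto $I_{j-1}$. Let $\sigma$ exchange points with the same image.

At an inner point other than the turning point, every $\phi_i$ with $i\ge j$ is locally monotone. Its index is odd, and so equals 1 by (b). Thus the index of $z$ at such a point depends only on its image in $C_{j-1}$. □

The surface $C_y$ may be much larger than $C_f$, so it remains to transfer this information to $f$.

**Proposition 4.** If the length series $f$ of an irreducible grammar is hierarchical, then its descent is regular.

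*Proof.* Let $y$ be the solution of a hierarchical grammar for $f$. By Propositions 1 and 2, Proposition 3 applies. Let $r$ be the upper endpoint of the ascent of $\Gamma_y$. Then $\pi(r)=\tau$, so $r$ is inner. By Proposition 1(2), no point after $r$ is mapped into the ascent of $\Gamma_f$. Hence $\pi$ passes through $\tau$ at $r$ without turning, and has odd index there.

Put $r'=\sigma(r)$. Since $z(r')=\rho$, Proposition 2 gives $\pi(r')=\tau$. The index of $z$ is the same at $r$ and $r'$, and at both points it is twice the index of $\pi$. So $\pi$ has odd index at $r'$, and maps points arbitrarily close to $r'$ into the ascent of $\Gamma_f$. These points lie on the ascent of $\Gamma_y$, whence $r'=r$.

Consequently, $\sigma$ maps the ascent onto the set of inner points after $r$, and $z$ has index 1 at all of them. Their images cover the descent of $\Gamma_f$, so $z$ has index 1 there too. □

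## 5 Approximation with a Single Nonterminal

In this section, we show that one nonterminal can supply all the coefficients needed in Section 6.

Fix an integer $m\ge1$. Put $\gamma=m^m/(m+1)^{m+1}$ and $v_*=1/(m+1)$, and introduce $v$ and $w$ by
$$z=v(1-v)^m/\gamma,\qquad w=v/(1-v).$$
Then
$$w=\gamma z(1+w)^{m+1},\qquad v=\gamma z(1+w)^m. \tag{2}$$
The function $z$ increases from 0 to 1 on $[0,v_*]$ and decreases to 0 on $[v_*,1]$. For $x\in[0,1]$, let $v_-(x)\le v_+(x)$ be the solutions of $z=x$ in $[0,1]$.

We also regard $v$ and $w$ as the power series in $z$ defined by (2). These are standard tree series [6, Section VI.7]. The series $v$ has radius 1 and continues to a slit disc. It satisfies $v_*-v\sim c\sqrt{1-z}$ near 1 and $[z^n]v\sim c'n^{-3/2}$, with $c,c'>0$. It maps the closed unit disc injectively onto a closed Jordan domain $L\subseteq\{|v|\le v_*\}$.

A *collar* is a Jordan domain that contains $L$, is symmetric about the real axis, and has its closure in $\{|v|<1\}$. There are arbitrarily small collars. Fix a collar $U$, let $v_1$ be the right endpoint of $\overline U\cap\mathbb R$, and put $X=\overline U\cup[v_1,1]$.

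Let $\mathcal B$ be the algebra of functions that are continuous on $X$, holomorphic in $U$, and commute with conjugation, with the supremum norm. By (F4), $\mathbb R[v]$ is dense in $\mathcal B$. Each $\varphi\in\mathcal B$ defines a power series $\varphi(v(z))$.

**Definition 3.** An element $\varphi\in\mathcal B$ is *admissible* if it satisfies the following conditions:

1. all coefficients of its power series are positive,
2. $\varphi'(v_*)>0$, and
3. $\varphi(v_+(x))>\varphi(v_-(x))$ for $0\le x<1$.

For instance, $\omega=1+v$ is admissible.

**Lemma 2.** The admissible elements form an open convex cone. Moreover, there is $\eta\in(0,1)$ such that $\varphi\in\mathcal B$ is admissible whenever $|\varphi-\omega|\le\eta$ on $\overline U$ and $\varphi\ge\omega-\eta$ on $[v_1,1]$.

*Proof.* A small slit disc is mapped into $U$ by $v$. By (F2), applied to $\varphi-\varphi(v_*)$,
$$|[z^n]\varphi|\le C(n+1)^{-3/2}\sup\nolimits_{\overline U}|\varphi|. \tag{3}$$
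Under condition 2, (F2) also gives $[z^n]\varphi\sim\varphi'(v_*)[z^n]v$. Together with condition 1, this yields a lower bound $c(n+1)^{-3/2}$, which survives small perturbations by (3).

Conditions 2 and 3 say that the divided difference of $\varphi$ at $v_-(x),v_+(x)$ is positive for all $x\in[0,1]$. This divided difference is continuous in $x$ and bounded by $C\|\varphi\|$, so these conditions are open as well. The last statement follows because raising the values on $(v_1,1]$ preserves admissibility. □

Let $w_\nu$ be the truncation of $w$ after degree $\nu$, and put $x_\nu=w-w_\nu$. Substitution in (2) gives
$$x_\nu=e_\nu+\lambda_\nu x_\nu+\sum_{i\ge2}b_{\nu,i}\,x_\nu^i,\qquad \lambda_\nu=(m+1)\gamma z(1+w_\nu)^m, \tag{4}$$
with $e_\nu,b_{\nu,i}\in\mathbb R_+[z]$. Thus a single nonterminal generates $x_\nu$. The proof of the next lemma examines nonnegative linear forms, in the spirit of the method of pure states [3].

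**Lemma 3.** Every admissible polynomial $q\in\mathbb R[v]$ belongs to $\mathbb R_+[z,x_\nu]$ for all large $\nu$.

*Proof.* Let $\mathcal M$ be the increasing union of the cones $\mathbb R[z]+\mathbb R_+[z,x_\nu]$. For $\nu\ge k$, equation (4) shows that $(1-\lambda_k)x_\nu\in\mathbb R_+[z,x_\nu]$. Hence $\mathcal M$ is closed under multiplication by the semiring generated by $\mathbb R_+$, $z$ and all $1-\lambda_k$.

Here $\lambda_0=(m+1)\gamma z$. The values $\lambda_k(x)$ increase to $(m+1)v_-(x)\le1$ for $x\in[0,1]$, and to infinity for $x>1$. By (F3), $\mathcal M$ is closed under multiplication by every polynomial in $z$ that is positive on $[0,1]$.

Put $Q=\mathbb R_+[z,w]\cap\mathbb R[v]\subseteq\mathcal M$. This semiring contains $zw$. It also contains $v^k(1-v)^j$ for $k\ge1$ and $0\le j\le m$, because $v(1-v)^j=\gamma z(1+w)^{m-j}$.

The ring $\mathbb R[v]$ is free over $\mathbb R[z]$ with basis $1,v,\dots,v^m$. So, for $x\in[0,1]$, the space
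$$V_x=\mathbb R[v]\big/\big(\mathbb R+(z-x)\mathbb R[v]\big)$$
has basis $v,\dots,v^m$. We claim that every nonzero linear form $\Lambda$ on $V_x$ that is nonnegative on $Q$ satisfies $\Lambda(q)>0$.

Suppose first that $x>0$. Modulo $z-x$, the element $w$ generates the algebra, with defining polynomial $\gamma x(1+w)^{m+1}-w$. Its positive roots $w_-\le w_+$ correspond to $v_\pm(x)$. All its other roots have modulus greater than $w_+$. Indeed, Rouché's theorem on circles between $w_-$ and $w_+$ gives the weak inequality for $x<1$, continuity extends it to $x=1$, and the triangle inequality excludes equality.

The rational series $\sum_k\Lambda(w^k)T^k$ has nonnegative coefficients, since $(zw)^k\in Q$. Its poles are the reciprocals of the roots at which $\Lambda$ has a nonzero component. By Pringsheim's theorem, only $w_-$ and $w_+$ can occur. As $\Lambda(1)=0$ and $\Lambda(v)\ge0$, the form $\Lambda$ is a positive multiple of the divided difference at $v_\pm(x)$. Hence $\Lambda(q)>0$.

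If $x=0$, then
$$\Lambda(\varphi)=\beta\varphi(0)+\sum_{j<m}\alpha_j\,[(1-v)^j]\varphi .$$
Suppose that the largest $j$ with $\alpha_j\ne0$ is positive. Then $\alpha_j=\Lambda(v(1-v)^j)>0$, so $\Lambda(v^k(1-v)^{j-1})=\alpha_{j-1}-k\alpha_j$ is negative for large $k$, a contradiction. Thus $\Lambda(\varphi)$ is a positive multiple of $\varphi(1)-\varphi(0)$, and the claim follows.

By the claim, $q$ is interior to the image of $Q$ in $V_x$. Subtracting a small multiple of $v+\dots+v^m$, we can write
$$q=g_x+r_x(z)+\sum_{i=1}^m c_{x,i}(z)\,v^i,\qquad g_x\in Q,\quad c_{x,i}(x)>0,$$
with polynomials $r_x$ and $c_{x,i}$. Take a finite partition of unity on $[0,1]$ subordinate to the sets $\{c_{x,1},\dots,c_{x,m}>0\}$. Approximate it by polynomials $p_x$ that are positive on $[0,1]$ and sum to 1. For a close approximation, each $\sum_xp_xc_{x,i}$ is positive on $[0,1]$. Multiplying the identities by $p_x$ and adding them gives $q\in\mathcal M$.

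So $q=r(z)+p(z,x_k)$, where $p$ has nonnegative coefficients. For $\nu\ge\max(k,\deg r)$, substitute $x_k=(w_\nu-w_k)+x_\nu$. This gives $q=r_\nu(z)+x_\nu p_\nu(z,x_\nu)$, where $p_\nu$ has nonnegative coefficients. The coefficients of $r_\nu$ up to degree $\nu$ are those of $q$, and the higher ones come from $p$. All are nonnegative. □

Now we apply this setting to the length series $f$ of an irreducible grammar. The map $x\mapsto(x/\rho)^d$ is an analytic automorphism of $(0,\infty)$. So the series $\hat f$ of Proposition 2 inherits the square-root expansion and statements 1 and 2 of that proposition, and its descent is regular exactly when that of $f$ is. Our start symbols will occur in no right-hand side, so a grammar for $\hat f$ will give one for $f$ with the same dependencies. We therefore replace $f$ by $\hat f$.

Let $m$ be the index of $z$ at the end of $\Gamma_f$. Let $C$ and $\Gamma$ be the surface and the arc of $(v,f)$. Put $F=\mathbb R(v,f)$, and let $n$ be the degree of $v$ on $C$.

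Along $\Gamma_f$, the function equal to $v_-(z)$ on the ascent and to $v_+(z)$ on the descent is analytic. This holds also at $\tau$ and at the end, where $\sqrt{1-z}$ and $z^{1/m}$ are local parameters. Hence $\Gamma$ is an unramified copy of $\Gamma_f$, and $v$ is a local coordinate at $\tau$ and at the end.

The series $f$ is a holomorphic function of $v$ near $L$. Choose a collar $U'$ such that $f$ is holomorphic near $\overline{U'}$, and take $U$ with $\overline U\subset U'$. Then $f$ defines a sheet $W\subset C$ over $\overline{U'}$, which is open and closed in $v^{-1}(\overline{U'})$. The descent lies over $(v_*,1)$. By compactness, we may take $U'$ so small that all points of $\Gamma$ over $\overline{U'}$ lie on $W$. Put
$$K_0=W\cup\Gamma.$$

We say that $h\in F$ is *admissible on* $K_0$ if it is finite on $K_0$, satisfies conditions 1 and 2 of Definition 3 on $W$, and satisfies $h>h^\circ$ on the descent and at the end. This property survives small uniform perturbations on $K_0$, by the proof of Lemma 2 and by compactness away from $\tau$.

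**Lemma 4.** There are $r\in\mathbb R_+[z]$, integers $t,k\ge1$ and $\epsilon_1>0$ such that
$$f=r+z^t(1+\epsilon_1w^k)\,g, \tag{5}$$
where $g$ is admissible on $K_0$ and $F=\mathbb R(v,g)$.

*Proof.* By (F1) and (F2), the coefficients of $f$ are eventually positive. Let $r$ consist of the terms of degree less than $t$, and put $f_1=(f-r)/z^t$. For large $t$, all coefficients of $f_1$ are positive, and $f_1-f_1^\circ=z^{-t}(f-f^\circ)$ has a pole at the end, say of order $k$. Apart from this pole, $f_1$ meets the conditions for admissibility on $K_0$.

Define $g$ by (5), so that $1/g=1/f_1+\epsilon_1w^k/f_1$. Since $w$ has a simple pole at the end, $w^k/f_1$ has a finite positive limit there. Thus $g$ is finite at the end. Moreover, on a fixed final piece of $\Gamma$, it exceeds $\max f_1^\circ\ge g^\circ$ for all small $\epsilon_1$. On the rest of $K_0$, it tends uniformly to $f_1$ as $\epsilon_1\to0$. □

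**Lemma 5.** Let $K_1\subset C$ be compact, closed under conjugation, and disjoint from $K_0$. Then there is $\psi\in F$, finite on $K_0\cup K_1$ and without zeros on $K_0$, such that $\psi g$ is finite on $K_1$.

*Proof.* By (F5), choose $e\in F$ within $1/3$ of 0 on $K_0$ and within $1/3$ of 1 on $K_1$. Let $\psi$ be the product of $e-e(p)$ over the poles $p\in K_1$ of $g$, counted with multiplicity. □

## 6 Elimination of Mutual Recursion

In this section, we prove the main results. The first construction turns a minimal polynomial into an equation with positive coefficients by multiplying it by a suitable factor. For algebraic numbers, this idea is familiar from Handelman [11].

**Theorem 1.** *For the length series $f$ of an irreducible grammar, the following statements are equivalent:*

1. *$f$ is hierarchical.*
2. *The second branch of $f$ continues analytically along $(0,\rho)$.*
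3. *$f$ is the length series of a hierarchical weighted CFG with at most five nonterminals.*

*Proof.* Statement 3 implies statement 1, which implies statement 2 by Proposition 4. Assume statement 2, and use the setting of Section 5.

Now $v$ is a local coordinate at every point of $K_0$, and maps $K_0$ homeomorphically onto $X'=\overline{U'}\cup[v_*,1]$. Hence $K_1=v^{-1}(X')\setminus K_0$ is compact. Functions in $F$ that are finite on $K_0$ define elements of $\mathcal B$, and $g$ defines an admissible one.

*Claim.* Let $h\in\mathcal B$ be admissible. Let $h_M\in F$ be finite on $K_0\cup K_1$, and suppose that $h_M\to h$ in $\mathcal B$ and $h_M/M\to-1$ uniformly on $K_1$ as $M\to\infty$. Then, for large $M$, there is a polynomial $\Phi(Y)$ whose coefficients are admissible polynomials in $v$, such that $\Phi(h_M)=h_M$, and $\Phi'(h_M)<1$ at $z=0$.

To prove the claim, consider the characteristic polynomial of $h_M$ over $\mathbb R(v)$. Its coefficients have no poles on $X$. Clearing denominators gives
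$$\chi(Y)=\lambda\,(Y-h_M)H(Y)\in\mathbb R[v][Y],$$
where $\lambda$ is invertible in $\mathcal B$, and $H(Y)=\sum_iH_iY^i$ is the product of $1-Y/h_M(p)$ over the $n-1$ points $p\in K_1$ above $v$, with multiplicity. We have $H_i\in\mathcal B$ and $M^iH_i\to\binom{n-1}{i}$.

Fix a small $\epsilon>0$, and put $c=1-\epsilon\omega$ and $\kappa=\epsilon^2\omega$. Choose $p_M\in\mathbb R[v]$ with $p_M\lambda\to c$, and define
$$\begin{aligned}\Phi(Y)&=Y-p_M\,\chi(Y)(1-\kappa Y)\\ &=Y+p_M\lambda\,\big(h_M-(1+\kappa h_M)Y+\kappa Y^2\big)H(Y).\end{aligned}$$
Its coefficients $\Phi_i$ lie in $\mathbb R[v]$ and satisfy
$$\Phi_0\to ch,\qquad \Phi_1\to1-c(1+\kappa h),\qquad M^{i-2}\Phi_i\to\binom{n-1}{i-2}c\kappa\quad(2\le i\le n+1).$$
These limits are $h+O(\epsilon)$, $\epsilon(\omega+O(\epsilon))$, and positive multiples of $\omega+O(\epsilon)$. By Lemma 2, all $\Phi_i$ are admissible for small $\epsilon$ and large $M$. Finally, $\Phi(h_M)=h_M$, and $\Phi'(h_M)\to1-c(1-\kappa h)$, which is less than 1 at $z=0$. This proves the claim.

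Choose $\epsilon_0>0$ such that $g-\epsilon_0^2\omega^2$ is admissible, and take $\psi$ from Lemma 5. By (F5), choose $t_M\in F$ within $1/M$ of $(M+\epsilon_0\omega)/\psi$ on $K_0$ and within $1/M$ of 0 on $K_1$. Put
$$a=\psi t_M-M,\qquad b=(1-a^2/M^2)\,g-a^2.$$
On $K_0$, we have $a\to\epsilon_0\omega$ and $b\to g-\epsilon_0^2\omega^2$. On $K_1$, we have $a/M\to-1$ and
$$(1-a^2/M^2)\,g=(1-a/M)\,t_M\,\psi g/M\to0,$$
so $b/M^2\to-1$. The claim thus applies to $a$, and also to $b$ with $M^2$ in place of $M$. For large $M$, we obtain equations
$$a=\Phi(a),\qquad b=\Psi(b),\qquad g=b+a^2+M^{-2}a^2g.$$

By Lemma 3, the coefficients of $\Phi$ and $\Psi$ lie in $\mathbb R_+[z,x_\nu]$ for a common $\nu$. Add equations (4) and (5), writing $w=w_\nu+x_\nu$. The result is a hierarchical system in the five unknowns $x_\nu,a,b,g,f$. These series have nonnegative coefficients, and the Jacobian at $z=0$ is triangular with diagonal entries in $[0,1)$. By Lemma 1, they form the least solution. □

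When the descent is not regular, pairs of nonterminals take the place of the single equations.

**Theorem 2.** *The length series of every irreducible grammar is the length series of a weighted CFG with at most six nonterminals, in which each nonterminal is mutually recursive with at most one other.*

*Proof.* We use the setting of Section 5. Let $E$ consist of the points of $C$ over $\overline{U'}$ and the real points over $[v_*,1]$. The set $K_0$ is relatively open in $E$; at the end of $\Gamma$, this holds because $v$ is a local coordinate. So $K_1=E\setminus K_0$ is compact.

*Claim.* For each $D>0$, there is $M$ with the following property. Let $h$ be admissible on $K_0$, with $F=\mathbb R(v,h)$, $|h|<D$ on $K_0$, and $M\le|h|\le\infty$ on $K_1$. Then $h=q+a$, where $q$ is an admissible polynomial and $(a,b)$ is a pair of series with positive coefficients satisfying
$$a=\Phi(a,b),\qquad b=\Psi(a,b).$$
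Here $\Phi$ and $\Psi$ are polynomials whose nonzero coefficients are admissible polynomials in $v$, and the Jacobian of the system at $z=0$ has spectral radius less than 1.

We first deduce the theorem from the claim. Take $D>\max_{K_0}|g|$, and take $\psi$ from Lemma 5. By (F5), choose $e\in F$ close to 0 on $K_0$ and close to a large constant on $K_1$. Put
$$h^\pm=(\tfrac12\pm\theta)\,g\pm e/\psi .$$
For small $\theta$, both functions are close to $g/2$ on $K_0$. Both have modulus at least $M$ on $K_1$, since $\psi$ and $\psi g$ are bounded there. As $g$ generates $F$ over $\mathbb R(v)$, so does each of them for all but finitely many $\theta$.

The claim therefore applies to both terms of $g=h^++h^-$. By Lemma 3, the two resulting pairs, together with (4) and (5), form a system with nonnegative coefficients in six unknowns. Its Jacobian is block triangular, and Lemma 1 gives the theorem.

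It remains to prove the claim. We choose constants $\epsilon,\kappa,M$ in this order, independently of $h$, and then a constant $\delta$ that may depend on $h$. Fix $\epsilon\in(0,1/8)$ such that $\omega c$ is admissible, where $c=1-\epsilon\omega$. We assume $M>2(D+2)$.

Let $v_2$ be the right endpoint of $\overline{U'}\cap\mathbb R$. Split $X$ into
$$X_1=\overline U\cup[v_1,v_2]\qquad\text{and}\qquad X_2=[v_2,1].$$
Let $h_1,\dots,h_n$ be the values of $h$ over a point $v$, with multiplicity. Over $X_1$, let $h_1$ be the value on $W$, so that $|h_i|\ge M$ for $i\ge2$. On $[v_*,1]$, we regard $h^\circ$ as a function of $v$.

There are a small $\theta'>0$ and a constant $D'\in[D,D+1]$ such that neither $h^\circ+\theta'$ nor $D'$ equals any $h_i$ anywhere on $X_2$. To see this, consider the three kinds of points over $X_2$:

1. On $\Gamma$, compactness gives $h^\circ+\theta'<h<D'$.
2. At the other real points, $|h|\ge M$.
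3. Only finitely many non-real points give $h$ a real value, because such a point has the same coordinates $(v,h)$ as its conjugate. They exclude finitely many choices of $\theta'$ and $D'$.

Define $q_0,\tilde q_0\in\mathcal B$ as follows. On $\overline U$, both equal $h_1$. On $X_2$, put $q_0=h^\circ+\theta'$ and $\tilde q_0=D'$. On $[v_1,v_2]$, interpolate continuously so that
$$h^\circ<q_0\le h_1\le\tilde q_0\le D'.$$
Then $q_0$ is admissible. For small $\delta>0$, put
$$q=q_0-\delta\omega,\qquad \tilde q=\tilde q_0+\delta\omega,\qquad u=\tilde q-q.$$
Then $q$ is admissible, $\|u\|\le2D+3$, and neither $q$ nor $\tilde q$ equals any $h_i$ anywhere on $X$.

Let $\chi\in\mathbb R[v][Y]$ be the irreducible polynomial of $h$. At each value of $v$, it is a nonzero polynomial whose roots are the finite $h_i$. Hence $\alpha=\delta\omega c/\chi(q)$ and $\beta=\delta\omega c/\chi(\tilde q)$ belong to $\mathcal B$. Define
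$$\begin{aligned}
\Phi(A,B)&=A+\alpha\,\chi(q+A)+\kappa\omega A\sum_{j=1}^n\big((A+B)^j-u^j\big),\\
\Psi(A,B)&=B+\beta\,\chi(\tilde q-B)+\kappa\omega B\sum_{j=1}^n\big((A+B)^j-u^j\big).
\end{aligned}$$
The pair $(a,b)=(h-q,\ \tilde q-h)$ is a fixed point. This holds for any choice of $\alpha,\beta,q,\tilde q$, as long as $u=\tilde q-q$.

We check the coefficients of $\Phi$. The check for $\Psi$ is the same, with $\tilde q-h_i$ in place of $h_i-q$. Write
$$\alpha\,\chi(q+A)=\delta\omega c\prod_{i=1}^n\Big(1-\frac{A}{h_i-q}\Big)=\sum_{j=0}^nE_jA^j,$$
where a factor with $h_i=\infty$ is 1. The constant term $E_0=\delta\omega c$ is admissible. On $X_2$, all $E_j$ tend uniformly to 0 with $\delta$.

On $X_1$, put $\mu=\delta\omega c/(h_1-q)$. It equals $c$ on $\overline U$ and lies in $(0,c]$ on $[v_1,v_2]$. Hence, on $X_1$,
$$E_1=-\mu+O(1/M),\qquad E_j=O(1/M)\quad(j\ge2),$$
with implied constants depending only on $n$ and $D$.

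It follows that the coefficient of $A$ in $\Phi$ equals $\epsilon\omega$ on $\overline U$ and is at least $\epsilon\omega$ on $[v_1,1]$, up to an error $O(\kappa)+O(1/M)+o(1)$ as $\delta\to0$. For $2\le j\le n+1$, the coefficient of $A^j$ is $\kappa\omega+O(1/M)+o(1)$. The remaining nonzero coefficients are positive multiples of $\kappa\omega$.

Choose $\kappa$ small compared with $\epsilon\eta$, then $1/M$ small compared with $\kappa\eta$, and then $\delta$ small. By Lemma 2, all these coefficients are admissible. On $\overline U$ we have $a=b=\delta\omega$, so these series have positive coefficients. At $z=0$, the diagonal entries of the Jacobian are at most $2\epsilon+O(\delta)$, and the others are $O(\delta)$.

Finally, replace $\alpha,\beta,q,\tilde q$ by sufficiently close polynomials in $v$. The coefficients of $\Phi$ and $\Psi$ change continuously, and no new monomial appears. By Lemma 2 and (3), all the properties just checked are preserved. This proves the claim. □

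The last theorem shows that the pairs in Theorem 2 cannot be avoided.

**Theorem 3.** *There is an unambiguous CFG with two nonterminals whose numbers of sentences of each length are not reproduced by any hierarchical CFG, even with real weights. Moreover, among the grammars in Chomsky normal form with two nonterminals, the length series is non-hierarchical on a non-empty open set of weights.*

*Proof.* Consider the following irreducible grammar, where $i\in\{1,2,3\}$ and $j\in\{1,2\}$:
$$S\to a\mid b_iSS\mid cSB,\qquad B\to b_iSS\mid d_jBB.$$
The productions of each nonterminal begin with distinct terminals, so the grammar is unambiguous. Its length series is
$$f(z^2)/z=z+3z^3+21z^5+180z^7+1746z^9+\cdots,$$
where $f$ is the length series of $G_1$ in Example 1. The second branch of $f$ has a singularity in $(0,\rho)$, so that of $f(z^2)/z$ has one in $(0,\sqrt\rho)$. Theorem 1 gives the first statement.

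For the second, the two equations of $G_1$ have independent differentials along the compact arc $0\le s\le3$. Perturb the weights slightly, giving small positive weights to the absent productions. By the implicit function theorem, the new $\Gamma_y$ begins with a $C^1$-close arc. The inequalities
$$z(1)>z(\tfrac32)>\tfrac1{55}>z(2),\qquad z(3)>\tfrac1{55}$$
persist, and $f$ remains strictly decreasing for $\frac32\le s\le3$. So two points after the ascent have $z=\frac1{55}<\rho$ and different values of $f$. By Proposition 1, they give two points of the descent with the same $z$. Hence the descent is not regular, and Theorem 1 applies. □

## 7 Concluding Remarks

We have determined how much mutual recursion is needed to reproduce the length series of an irreducible grammar. None is needed when the descent is regular, and otherwise recursion within pairs is necessary and sufficient. The grammars $G_0$ and $G_1$ show that both cases occur with the same productions. For grammatical inference, this means that the exact distribution of sentence lengths can rule out every hierarchical grammar, whatever its subpansive tree. For an irreducible source, however, it can never show that more than six nonterminals are needed.

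Several questions remain. The constructions use real weights and give no bound on the length of the productions, and we have not shown that integer weights can be preserved. We do not claim that the numbers five and six are optimal. Finally, the arc of a reducible grammar may return to $z=\rho$ several times. Our method does not cover this case, and we leave open whether recursion within pairs suffices there as well.
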